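# A short proof of a corrected loss bound for the tensor power method

Claude

*Autonomous unpublished manuscript*

The component means of a spherical Gaussian mixture can be estimated from its first three moments. The second moments supply a change of coordinates that makes the means nearly orthonormal, and the tensor power method then looks for them among the fixed points of a map built from the third moments. Brinda and Chang [n.d., Lem 2.4] state an explicit bound on the error of this procedure at an arbitrary fixed point. Their argument compares the estimated change of coordinates with the true one, using two applications of a Davis–Kahan theorem and an expansion with fifteen error terms.

Their statement cannot be proved as written, because it is false: some fixed points correspond to sums of several means. We prove a corrected statement, with a bound no larger than theirs. Every fixed point yields an estimate within that bound of a normalized sum of means. The sum has a single term whenever the fixed point is stable, a condition weaker than the one their proof uses. The argument never introduces the true change of coordinates, so it needs no eigenvector perturbation theory. It also removes the eigenvalue gap and the sign ambiguity from their bound.

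Section 1 describes the estimator and gives the counterexample. The corrected bound is in Section 2. Section 3 is a supplement showing that, for symmetric tensors, the original conclusion holds almost surely at a fixed point reached from a random start. The proofs are collected after that.

## 1 The tensor power method and its fixed points

Let $M$ be the matrix whose columns are linearly independent vectors $\mu_1,\ldots,\mu_K\in\mathbb{R}^d$, and define

$$\Psi := MM' \qquad\text{and}\qquad \Gamma := \sum_k \mu_k\otimes\mu_k\otimes\mu_k .$$

Write $\lambda_1\ge\cdots\ge\lambda_K$ for the positive eigenvalues of $\Psi$, so that $\|M\|=\sqrt{\lambda_1}$. Here $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, while $\|\cdot\|_F$ and $\|\cdot\|_1$ are the entrywise $\ell_2$ and $\ell_1$ norms. For a tensor $T$, let $T_v$ be the matrix with entries $\sum_l T_{ijl}v_l$. Cauchy–Schwarz gives $\|T_v\|\le\|T\|_F\|v\|$.

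For an equally weighted mixture of the distributions $N(\mu_k,\sigma^2I_d)$, the sample moments provide symmetric estimates of $\Psi$ and $\Gamma$ [Hsu and Kakade, 2013]. The origin of the estimates will not matter: $\widehat\Psi$ may be any symmetric $d\times d$ matrix, and $\widehat\Gamma$ any $d\times d\times d$ tensor.¹

Let the diagonal matrix $\widehat\Lambda$ hold the $K$ largest eigenvalues $\hat\lambda_1\ge\cdots\ge\hat\lambda_K$ of $\widehat\Psi$, and let the columns of $\widehat Q$ be corresponding orthonormal eigenvectors. The method is defined only when $\hat\lambda_K>0$, which we assume throughout. The whitening matrix, the whitened tensor and the power map are given by

$$\widehat W:=\widehat\Lambda^{-1/2}\widehat Q',\qquad \widehat G_v:=\widehat W\,\widehat\Gamma_{\widehat W'v}\,\widehat W',\qquad F(u):=\frac{\widehat G_uu}{\|\widehat G_uu\|}.$$

A fixed point of $F$ is a unit vector $\hat u$ such that

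$$\widehat G_{\hat u}\hat u=\theta\hat u,\qquad \theta:=\|\widehat G_{\hat u}\hat u\|>0,$$

and the associated estimate is $\hat\mu:=\widehat Q\widehat\Lambda^{1/2}\hat u$.

The claim of [Brinda and Chang, n.d., Lem 2.4] is that, at every fixed point, $\hat\mu$ or $-\hat\mu$ lies within

$$B:=t+\gamma(t+t^3)+\gamma(1+t^3)\|\widehat\Gamma-\Gamma\|_1$$

of some $\mu_k$, where

$$t:=\eta\|\widehat\Psi-\Psi\|,\qquad \eta:=\frac{4\sqrt K\sqrt{\lambda_1\vee1}}{(\lambda_K\wedge\hat\lambda_K\wedge\delta\wedge1)^{3/2}},\qquad \gamma:=\frac{12\sqrt{\lambda_1}\,(1+\lambda_K^{-3/2})(1+\|\Gamma\|_1)}{\theta}.$$

The number $\delta$ is the least of the gaps $\lambda_k-\lambda_{k+1}$ for $k<K$. It is taken to be positive whenever $B$ is mentioned.

For a counterexample, take $\mu_1=(2,0)'$ and $\mu_2=(0,1)'$, with $\widehat\Psi=\Psi$, $\widehat\Gamma=\Gamma$ and $\widehat Q=I$. Then $\widehat G_v=\operatorname{diag}(v)$, so $\hat u=(1,1)'/\sqrt2$ is a fixed point with $\theta=1/\sqrt2$. Both $\eta$ and $\gamma$ are finite, and hence $B=0$. Yet

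$$\hat\mu=(\mu_1+\mu_2)/\sqrt2$$

is none of $\pm\mu_1,\pm\mu_2$. The error enters at the start of the proof of their Lemma 2.3, which asserts that $\widehat G_{\hat u}=\theta\hat u\hat u'$ at every fixed point. In this example, $\widehat G_{\hat u}=I/\sqrt2$.

Such extra fixed points are well known. For exact moments, [Robeva, 2016, Thm 2.3] lists them, and [Anandkumar et al., 2014, Thm 4.1] shows that they are not attracting. To exclude them, call a fixed point *stable* if

$$v'\widehat G_{\hat u}v\le\theta/2\qquad\text{for every unit vector } v\perp\hat u. \tag{1}$$

This is the non-strict form of "negative stability" in [Kolda and Mayo, 2011, Def 3.4], and it can be checked from the data. If $\widehat G_{\hat u}=\theta\hat u\hat u'$, the left side is zero. Thus (1) covers every fixed point at which the original argument applies.

The threshold $\theta/2$ comes from the dynamics. When $\widehat\Gamma$ is symmetric, the derivative of $F$ at $u$ is

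$$h\mapsto \frac{2\,[I-F(u)F(u)']\,\widehat G_uh}{\|\widehat G_uu\|},\qquad h\perp u. \tag{2}$$

At a fixed point this is the restriction of the symmetric matrix $2\widehat G_{\hat u}/\theta$ to $\hat u^\perp$. Condition (1) then says that the derivative has no eigenvalue greater than one.

¹ If $\widehat\Gamma$ is not symmetric, a different convention for $T_v$ amounts to permuting its indices. This leaves the entrywise norms of $\widehat\Gamma-\Gamma$ unchanged, so every convention is covered.

## 2 Statistical loss at a fixed point

We measure the errors in the moments by

$$\rho:=\frac{\|\widehat\Psi-\Psi\|}{\hat\lambda_K}\qquad\text{and}\qquad\tau:=\frac{\|\widehat\Gamma-\Gamma\|_F}{\hat\lambda_K^{3/2}} .$$

Neither is assumed to be small. The main step is to apply the *estimated* whitening matrix to the *true* means, setting

$$A:=\widehat WM\in\mathbb{R}^{K\times K}\qquad\text{and}\qquad x:=A'\hat u .$$

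With this choice, each comparison we need is linear in one of the two moment errors.

**Lemma 2.1.** *With the notation above,*

$$\|AA'-I\|\le\rho,\qquad \|\widehat G_{\hat u}-A\operatorname{diag}(x)A'\|\le\tau,\qquad \|\hat\mu-Mx\|\le\hat\lambda_K^{1/2}\rho .$$

Comparing $AA'=\widehat W\Psi\widehat W'$ with the identity is a device from [Hsu and Kakade, 2013, App C]. The third inequality lets us avoid comparing whitening matrices altogether. It says that $\hat\mu$ is nearly $\sum_kx_k\mu_k$, so only the coefficients $x_k$ remain to be found.

With exact moments, the fixed point equation reads $x_k^2=\theta x_k$, and each coefficient is $0$ or $\theta$. The next lemma is the approximate version of this fact. Write $\mathbf 1_S$ for the indicator vector of $S\subseteq\{1,\ldots,K\}$.

**Lemma 2.2.** *Let $A,H\in\mathbb{R}^{K\times K}$, let $u$ be a unit vector with $Hu=\theta u$ for some $\theta>0$, and put $x:=A'u$. Suppose that $\|AA'-I\|\le\rho$ and $\|H-A\operatorname{diag}(x)A'\|\le\tau$. Then some nonempty set $S$ satisfies*

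$$\Big\|x-\frac{\mathbf 1_S}{\sqrt{|S|}}\Big\|\le\rho+\frac{8(1+\rho)^{3/2}(\rho+\tau)}{\theta}.$$

*If $v'Hv\le\theta/2$ for every unit vector $v\perp u$, then $S$ can be taken to have one element.*

The proof sorts the coordinates into large and small ones, and obtains an unstable direction when two are large. Ge et al. [2015] use this idea for exactly orthogonal tensors of order four. The closest perturbation result we know is [Mu et al., 2015, Thm 2.2], which also derives a gap-free bound from the fixed point equation. It concerns the global maximizer of the form associated with a symmetric, already whitened tensor.

The two lemmas combine to give the corrected bound.

**Theorem 2.3.** *In the setting of Section 1, for every fixed point $\hat u$ there is a nonempty $S\subseteq\{1,\ldots,K\}$ such that*

$$\Big\|\hat\mu-\frac1{\sqrt{|S|}}\sum_{k\in S}\mu_k\Big\|\le B_0:=(\lambda_1^{1/2}+\hat\lambda_K^{1/2})\rho+\frac{8\sqrt{\lambda_1}\,(1+\rho)^{3/2}(\rho+\tau)}{\theta}.$$

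*If $\hat u$ is stable, then $\|\hat\mu-\mu_k\|\le B_0$ for some $k$. Moreover, $B_0\le B$.*

The bound $B_0$ involves neither $\delta$ nor the factors $\sqrt K$ and $1+\|\Gamma\|_1$, so it remains useful when $\Psi$ has repeated eigenvalues. It applies to $\hat\mu$ itself, which answers the question of sign left open by Brinda and Chang.

With exact moments, a fixed point with $\hat\mu=\mu_k$ has $\widehat G_{\hat u}=\hat u\hat u'$ and is stable, while its negative is not a fixed point. In that case, (1) excludes precisely the counterexamples to the original claim.

## 3 Random starting points

In practice, $\widehat\Gamma$ is symmetric and the fixed point is found by iterating $F$ from a random unit vector. The stability hypothesis can then be dropped.

**Theorem 3.1.** *In the setting of Section 1, let $\widehat\Gamma$ be symmetric. For almost every starting point on the unit sphere, if the iterates of $F$ are defined and converge to a fixed point $\hat u$, then $\|\hat\mu-\mu_k\|\le B_0$ for some $k$.*

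Like the original claim, this theorem does not assert that the iteration converges. Its proof is an instance of the standard center-stable set argument for avoiding unstable fixed points; see Lee et al. [2019], Kileel and Pereira [2019] for a shifted power method, and Muşat and Boumal [2026] for maps that need not be invertible. We include the details because $F$ can be singular. Nothing in Section 2 depends on them.

## Proofs

*Proof of Lemma 2.1.* From $\widehat\Psi\widehat Q=\widehat Q\widehat\Lambda$ we get $\widehat\Psi\widehat W'=\widehat Q\widehat\Lambda^{1/2}$ and $\widehat W\widehat\Psi\widehat W'=I$. Also, $\Gamma_w=M\operatorname{diag}(M'w)M'$ for every $w$. Therefore

$$\begin{aligned}
I-AA'&=\widehat W(\widehat\Psi-\Psi)\widehat W',\\
\widehat G_v-A\operatorname{diag}(A'v)A'&=\widehat W(\widehat\Gamma-\Gamma)_{\widehat W'v}\widehat W',\\
\hat\mu-Mx&=(\widehat\Psi-\Psi)\widehat W'\hat u .
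\end{aligned}$$

Set $v=\hat u$ and take norms, using $\|\widehat W\|=\hat\lambda_K^{-1/2}$. □

*Proof of Lemma 2.2.* Put $D:=\operatorname{diag}(x)$, $b:=\sqrt{1+\rho}$ and $r:=b^2(\rho+\tau)$. Then $\|D\|\le\|x\|\le\|A\|\le b$. Since $A$ is square, $A'A$ and $AA'$ have the same eigenvalues, so $\|A'A-I\|\le\rho$. Multiplying $Hu=\theta u$ by $A'$ gives

$$\|\theta x-Dx\|=\|(A'A-I)Dx+A'(H-ADA')u\|\le\rho b^2+b\tau\le r. \tag{3}$$

Let $L:=\{k: x_k>\theta/2+r\}$. We have $\theta/2\le x_k$ for $k\in L$, and $\theta/2\le\theta-x_k+r$ for $k\notin L$. In both cases,

$$\tfrac\theta2\,|x_k-\theta(\mathbf 1_L)_k|\le|x_k(\theta-x_k)|+r|x_k| .$$

Taking Euclidean norms and using (3), we obtain $\|x-\theta\mathbf 1_L\|\le2(r+rb)/\theta\le4br/\theta$.

Take $S:=L$, or $S:=\{1\}$ if $L$ is empty, and let $z:=\mathbf 1_S/\sqrt{|S|}$. Either way, $\theta\mathbf 1_L=cz$ for some $c\ge0$. Since $\big|\|x\|-1\big|\le\big|\|x\|^2-1\big|=|u'(AA'-I)u|\le\rho$,

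$$\|x-z\|\le\|x-cz\|+\big|c-\|x\|\big|+\big|\|x\|-1\big|\le2\|x-cz\|+\rho\le\frac{8br}\theta+\rho .$$

This is the stated bound.

Finally, suppose $|L|\ge2$. The vector $u$ and the columns of $A$ with indices outside $L$ number at most $K-1$, so some unit vector $v$ is orthogonal to all of them. Then $A'v$ is supported on $L$, and $\|A'v\|^2\ge1-\rho$. The number $m:=\min_{k\in L}x_k$ satisfies $\theta/2+r<m\le b$, so

$$v'Hv\ge(A'v)'D(A'v)-\tau\ge m(1-\rho)-\tau\ge m-r>\theta/2 .$$

The last hypothesis of the lemma rules this out, leaving $|S|=1$. □

*Proof of Theorem 2.3.* By Lemma 2.1, Lemma 2.2 applies with $H=\widehat G_{\hat u}$ and $u=\hat u$. With $z:=\mathbf 1_S/\sqrt{|S|}$,

$$\|\hat\mu-Mz\|\le\|\hat\mu-Mx\|+\sqrt{\lambda_1}\,\|x-z\|\le B_0 .$$

This proves the first two assertions.

It remains to compare constants. Since $\eta\ge4\sqrt{\lambda_1\vee1}/(\hat\lambda_K\wedge1)$, each of $\rho$, $\lambda_1^{1/2}\rho$ and $\hat\lambda_K^{1/2}\rho$ is at most $t/4$. Weyl's inequality, $|\hat\lambda_K-\lambda_K|\le\|\widehat\Psi-\Psi\|$, gives $\lambda_K\le(1+\rho)\hat\lambda_K$. Hence $\tau\le(1+\rho)^{3/2}\lambda_K^{-3/2}\|\widehat\Gamma-\Gamma\|_1$, and

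$$B_0\le\frac t2+\frac{\sqrt{\lambda_1}}\theta\Big[2t(1+t)^2+8(1+t/4)^3\,\lambda_K^{-3/2}\,\|\widehat\Gamma-\Gamma\|_1\Big].$$

Now $2t(1+t)^2\le4(t+t^3)$, and Hölder's inequality gives

$$8(1+t/4)^3\le8(1+4^{-3/2})^2(1+t^3)\le12(1+t^3).$$

Because $\gamma\ge12\sqrt{\lambda_1}(1+\lambda_K^{-3/2})/\theta$, it follows that $B_0\le B$. □

*Proof of Theorem 3.1.* Call a fixed point *mixed* if its set $L$ in the proof of Lemma 2.2 has at least two elements. We have shown that mixed points violate (1) and that all other fixed points satisfy the conclusion. We may assume that a mixed point exists, and we must show that the starting points converging to mixed points form a null set.

First we find $v$ with $\widehat G_v$ invertible. At a mixed point, $2r^2<\|x\|^2\le1+\rho$, so

$$\rho+\tau<3/4\le\rho+(1-\rho)^2.$$

Thus $\rho<1$ and $\tau<(1-\rho)^2$, and $A$ is invertible. Let $s$ be a vector of independent uniform signs and set $v:=(A')^{-1}s$. Then $\mathbb Evv'=(AA')^{-1}$ has norm at most $1/(1-\rho)$. By the proof of Lemma 2.1,

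$$\widehat G_v=A\operatorname{diag}(s)A'+\Delta_v,\qquad \Delta:=(\widehat W\otimes\widehat W\otimes\widehat W)(\widehat\Gamma-\Gamma).$$

The singular values of the first term are at least $1-\rho$. Since $\|\Delta\|_F\le\tau$, the second term has $\mathbb E\|\Delta_v\|_F^2\le\tau^2/(1-\rho)<(1-\rho)^2$. So $\widehat G_v$ is invertible for some $s$.

The homogeneous polynomial $\det\widehat G_u$ is therefore nonzero at almost every unit vector $u$. At such a point the derivative (2) is injective, because $\widehat G_uh$ is a multiple of $\widehat G_uu$ only if $h$ is a multiple of $u$. Hence $F$ is a local diffeomorphism off a null set, and preimages of null sets under $F$ are null.

Next, fix a mixed point $\hat u$ and use orthogonal projection onto $\hat u^\perp$ as local coordinates. The derivative $J$ of $F$ at $\hat u$ is symmetric and has an eigenvalue greater than one. Let $V\neq\{0\}$ be the span of the eigenvectors whose eigenvalues exceed one in absolute value, and choose $\epsilon>0$ so that those absolute values are at least $1+5\epsilon$. Take a small closed ball $N$ around $\hat u$ on which $F-J$ is $\epsilon$-Lipschitz. Let $Z$ be the closed set of points whose entire forward orbit lies in $N$.

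Decompose vectors as $h=h_++h_-$ with $h_+\in V$ and $h_-\perp V$, and put $\phi(h):=\|h_+\|-\|h_-\|$. Suppose that two points of $Z$ differ by $h$ with $\phi(h)>0$. Then $\|h\|\le2\|h_+\|$, so the difference $g$ of their images satisfies

$$\phi(g)\ge(1+5\epsilon)\|h_+\|-\|h_-\|-2\epsilon\|h\|\ge(1+\epsilon)\phi(h).$$

The images also lie in $Z$, so iterating this inequality contradicts the boundedness of $N$. Thus $Z$ meets each translate of $V$ at most once, and it is null by Fubini's theorem.

The sphere is second countable, so countably many of the interiors of these balls cover all the mixed points. An orbit converging to a mixed point eventually stays in one of those balls. It therefore starts in one of countably many null sets $F^{-n}(Z)$. □

## References

Animashree Anandkumar, Rong Ge, Daniel Hsu, Sham M. Kakade, and Matus Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014.

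W. D. Brinda and Joseph T. Chang. Performance of the tensor power method for Gaussian mixtures. Manuscript, n.d.

Rong Ge, Furong Huang, Chi Jin, and Yang Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In *Conference on Learning Theory*, 2015. arXiv:1503.02101.

Daniel Hsu and Sham M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *Innovations in Theoretical Computer Science*, pages 11–20, 2013. arXiv:1206.5766.

Joe Kileel and João M. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007, 2019.

Tamara G. Kolda and Jackson R. Mayo. Shifted power method for computing tensor eigenpairs. *SIAM Journal on Matrix Analysis and Applications*, 32(4), 2011. arXiv:1007.1267.

Jason D. Lee, Ioannis Panageas, Georgios Piliouras, Max Simchowitz, Michael I. Jordan, and Benjamin Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019. arXiv:1710.07406.

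Cun Mu, Daniel Hsu, and Donald Goldfarb. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 36(4), 2015. arXiv:1705.10404.

Andreea-Alexandra Muşat and Nicolas Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

Elina Robeva. Orthogonal decomposition of symmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 37(1), 2016. arXiv:1409.6685.
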